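# HOW LONG DOES A CACHED GRADIENT PROTECT? A CRITICAL REFRESH INTERVAL FOR FUNCTIONAL RISK CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does a model eventually forget if every update is projected against a cached protected gradient? Existing guarantees grow linearly with both the length of the run and the refresh interval $K$, and they are tight for adversarial proposals. We show that noisy proposals behave differently. The projection removes harmful fluctuations and keeps helpful ones, which turns noise into a restoring force. For smooth convex losses, this gives a forgetting bound that depends on neither the horizon nor the condition number. For a high-dimensional quadratic loss with Hessian $H$ of rank $d$ and Gaussian proposals of variance $\eta^2$, we determine the long-run forgetting, including its constant. Under a spectral condition that holds for power laws with divergent trace, and for $K=O(K_c)$, it is asymptotic to

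$$\frac{\pi}{4}\,\eta^2 d\,\operatorname{tr}H\cdot\max\{1,K/K_c\},\qquad K_c=\frac{2\pi\operatorname{tr}H}{\|H\|}.$$

To leading order, staleness therefore costs nothing up to $K_c$. On both sides of this threshold, the controlled trajectory tracks ordinary replay with an explicit learning rate. The cosine between two successive cached gradients reveals how much forgetting is due to staleness.

## 1 INTRODUCTION

One way to preserve a capability during adaptation is to remove from each update the component that increases a protected loss (Lopez-Paz & Ranzato, 2017; Chaudhry et al., 2019a). Dynamic Functional Risk Control (DFRC; Anonymous, 2027) applies this projection to the optimizer's proposal, using a gradient that is recomputed every $K$ steps. Its authors bound forgetting by adding up the errors of individual steps. They report that their adaptive refresh rule was not selective, and they leave open how the method compares with replay.

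The sharpest bound of this kind that we know is due to Ma et al. (2026). For a $\beta$-smooth loss and executed updates $U_t$,

$$\mathcal L(\theta_T)-\mathcal L(\theta_0)\le\frac{\beta K}{2}\sum_{t<T}\|U_t\|^2, \tag{1}$$

and a deterministic example attains equality. The bound suggests that forgetting keeps accumulating and that more frequent refreshes always help. The proposals measured by Anonymous (2027), however, resemble noise when viewed from the protected loss: their cosines with its gradient are below 0.04, and about 60% of them violate the averaged constraint. We ask what happens for such proposals. At what level does forgetting settle, and how does this level depend on $K$?

The answer comes from a term that Eq. (1) discards. A harmful proposal is cut back to zero first-order effect, while a helpful one is executed in full. On average, the controller thus performs normalized gradient descent on the protected loss. We analyze the equilibrium between this descent and the noise that drives it, and obtain three results.

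- **Bounded forgetting.** For smooth convex losses and centered, nondegenerate proposals, forgetting is bounded independently of the horizon (Section 3.1).
- **A sharp threshold.** In a Gaussian model, long-run forgetting is constant up to $K_c$ and linear in $K$ beyond it, and the controller is asymptotically equivalent to replay (Sections 3.2 and 3.3).
- **An observable cost of staleness.** Staleness multiplies forgetting by $2/(1+c)$, where $c$ is the cosine between successive cached gradients (Section 4).

## 2 RELATED WORK

GEM and A-GEM introduced half-space constraints built from stored examples (Lopez-Paz & Ranzato, 2017; Chaudhry et al., 2019a), and Chaudhry et al. (2019b) compare A-GEM with replay experimentally. Doan et al. (2021) analyze a variant that projects regardless of the sign of the score, which removes the effect studied here. Anonymous (2027) and Ma et al. (2026) treat cached constraints through pathwise bounds. Zhou et al. (2022) show that minibatch noise biases gradient-manipulation rules, and rectification of noise is a classical theme in physics (Reimann, 2002).

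The closest dynamical result is that of Arora et al. (2022). They prove that noiseless normalized gradient descent on a quadratic approaches a two-cycle along the top eigenvector, an instance of the edge of stability (Cohen et al., 2021). Singh et al. (2026) bound the order of the loss floor of normalized SGD. In our setting, noise competes with the two-cycle, and we determine when the cycle appears, what share of the gradient it takes, and the resulting loss. Our proofs use the standard potentials for normalized descent (see Levy, 2017), stationarity identities of the kind used by Yaida (2019), and a Markov-chain analogue of Hardy's inequality that we prove in Appendix A.3.

## 3 UNDERSTANDING LONG-RUN FORGETTING

This section shows that forgetting stays bounded, computes its level, and relates the controller to replay. Appendix A contains the proofs.

**Problem setup.** Let $\mathcal L$ be the protected loss on a fixed reference set, with gradient $G$ and minimum $\mathcal L(0)=0$. We measure forgetting by $\mathcal L(\theta_t)$. At step $kK$, the controller caches the direction $u_k=G(\theta_{kK})/\|G(\theta_{kK})\|$, with $u_k=0$ if the gradient vanishes. Given a proposal $\Delta_t$, DFRC with zero tolerance executes

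$$\theta_{t+1}=\theta_t+\Delta_t-\langle u_k,\Delta_t\rangle_+\,u_k,\qquad kK\le t<(k+1)K. \tag{2}$$

Here $s_\pm=\max\{\pm s,0\}$. Throughout, $H$ is positive semidefinite with nonzero eigenvalues $h_1\ge\dots\ge h_d$, and $\|v\|_H^2=v^\top Hv$. We use the two effective ranks of Bartlett et al. (2020),

$$r=\frac{\operatorname{tr}H}{h_1},\qquad R=\frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2},\qquad r\le R\le d.$$

### 3.1 The Rectified Update

Let $S$, $a$ and $b$ be the sums of $\Delta_t$, $\langle u_k,\Delta_t\rangle_+$ and $\langle u_k,\Delta_t\rangle_-$ over one refresh interval. With $P=I-u_ku_k^\top$, the displacement over the interval is

$$D=S-a\,u_k=PS-b\,u_k. \tag{3}$$

Eq. (1) uses only that $b\ge0$. For noisy proposals, $b$ is of order $K$ times the noise level.

**Q1: Does forgetting keep accumulating?**

It does not when the proposals are centered and fluctuate in every direction that affects the loss.

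**Theorem 1 (Horizon-free forgetting).** *Let $\mathcal L$ be convex and satisfy $\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle G(\theta),v\rangle+\frac12\|v\|_H^2$ for all $\theta,v$. Suppose that, given the past, the component of $\Delta_t$ in $\operatorname{range}H$ has mean zero and covariance at most $\eta^2I$, and that $\mathbb E\langle v,\Delta_t\rangle_+\ge\alpha\eta>0$ for every unit $v\in\operatorname{range}H$. Then for all $K,n\ge1$ and $T=nK$,*

$$\Big(\frac1n\sum_{k<n}\mathbb E\sqrt{\mathcal L(\theta_{kK})}\Big)^2\le\frac{\eta^2}{2\alpha^2}\Big(\operatorname{tr}H+Kh_1+\frac{\mathcal L(\theta_0)}{\eta^2T}\Big)\Big(d+K+\frac{\|\theta_0\|^2}{\eta^2T}\Big). \tag{4}$$

**Remark 1.** For $\theta_0=0$, constant $\alpha$ and $K\le r$, the right side is $O(\eta^2d\operatorname{tr}H)$, whereas Eq. (1) is of order at least $\eta^2d\,h_1KT$. The example of Ma et al. (2026) shows that such an improvement requires an assumption on the proposals.

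### 3.2 The Impact of the Refresh Interval

An upper bound does not tell us whether refreshing more often helps.

**Q2: When does a cached gradient become too old?**

We answer this in the *Gaussian model*. The loss is $\mathcal L(\theta)=\frac12\|\theta\|_H^2$, and the components of the proposals in $\operatorname{range}H$ are i.i.d. $\mathcal N(0,\eta^2I_d)$. Their components in $\ker H$ are arbitrary and are never corrected. The new task is thus learned in directions that the protected loss leaves free, while its noise spills into the others.

The iterates at refresh times, restricted to $\operatorname{range}H$, converge to a unique stationary law from every starting point (Lemma 6). Theorems 2–4 concern this stationary regime. They hold along any sequence of instances $(H,\eta,K)$ such that, with $K_c=2\pi r$,

$$r\to\infty,\qquad K=O(K_c),\qquad K\Lambda=o(R),\qquad \Lambda=\begin{cases}1,&K\le K_c,\\ \log^6K,&K>K_c.\end{cases} \tag{5}$$

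**Theorem 2 (Critical refresh interval).** *Under Eq. (5), $\mathbb E\,|\mathcal L(\theta_t)/F-1|\to0$ uniformly in $t$, where*

$$F=\frac\pi4\,\eta^2d\,\operatorname{tr}H\cdot\max\Big\{1,\frac K{K_c}\Big\}. \tag{6}$$

**Remark 2.** Refreshing every $K_c$ steps is asymptotically as good as refreshing at every step. Condition (5) covers every spectrum with $r\to\infty$ when $K=o(K_c)$. It covers the whole range $K=O(K_c)$ when many small eigenvalues carry the trace. Examples are $h_i=i^{-s}$ with $0<s\le1$, for which $R/r$ grows at least as a power of $r$. Some condition on $R$ is needed: for $H=I$ and $K\asymp K_c$, forgetting exceeds Eq. (6) by a constant factor (Appendix A.2).

### 3.3 Projection as Replay

Replay adds a fresh gradient step on the reference set to every proposal:

$$y_{t+1}=y_t+\Delta_t-\lambda\,G(y_t). \tag{7}$$

Projection has no such learning rate, and it acts only on proposals that it judges harmful.

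**Q3: Do the two methods lead to different models?**

To leading order they do not, provided that $\lambda$ is chosen as follows.

**Theorem 3 (Equivalence with replay).** *Let $y_t$ be the stationary solution of Eq. (7) on $\operatorname{range}H$, driven by the same proposals as $\theta_t$, with*

$$\lambda=\min\Big\{\frac1{\pi\operatorname{tr}H},\ \frac2{Kh_1}\Big\}.$$

*Under Eq. (5), $\mathbb E\|\theta_t-y_t\|_H^2=o(F)$ uniformly in $t$.*

**Remark 3.** This explains the threshold. Rectified noise sets the replay rate to $1/(\pi\operatorname{tr}H)$, regardless of $\eta$. Each cached gradient is used $K$ times, and the combined step $K\lambda$ reaches the stability limit $2/h_1$ exactly at $K=K_c$.

**Remark 4.** Theorems 2–4 also hold for a *blind* controller that computes no scores and subtracts $\eta u_k/\sqrt{2\pi}$ from every proposal. Anonymous (2027) observe that their upper bound does not involve detection accuracy. In the Gaussian model, the forgetting itself is unchanged when detection is removed, as long as the mean correction is kept.

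## 4 CHOOSING THE REFRESH INTERVAL

### 4.1 Reading the Threshold from the Cache

Although $K_c$ is defined through the Hessian, it can be read from vectors that the controller already computes.

**Theorem 4 (Successive cached gradients).** *Under Eq. (5),*

$$\langle u_k,u_{k+1}\rangle=\min\Big\{1,\ \frac{2K_c}K-1\Big\}+o_P(1). \tag{8}$$

*If $K\ge K_c$, then for every fixed $\delta\in(0,1)$, the squared norm of the component of $u_k$ along eigenvalues at least $(1-\delta)h_1$ is $1-K_c/K+o_P(1)$.*

**Remark 5.** Let $c$ be the observed cosine. By Eqs. (6) and (8), staleness multiplies forgetting by $2/(1+c)+o_P(1)$. If $c$ is close to one, additional refreshes give no leading-order gain. Otherwise, $K(1+c)/2$ estimates $K_c$ with vanishing relative error. When $K/K_c$ tends to a limit above two, the cached gradient ends each interval at an obtuse angle to the true gradient. The alignment condition of Anonymous (2027) then fails, yet forgetting remains bounded.

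### 4.2 Comparison with Arbitrary Controllers

In the Gaussian model, the corrections of DFRC have mean square $\eta^2/2$. A standard linear-quadratic argument limits what any controller can achieve with this budget.

**Proposition 5 (Lower bound).** *In the Gaussian model, let $\theta_{t+1}=\theta_t+\Delta_t-c_t$, where $c_t$ may depend on $H$ and on everything observed up to step $t$, including $\Delta_t$. If $\mathbb E\|c_t\|^2\le\eta^2/2$ for all $t$, then*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\mathcal L(\theta_t)\ge\frac{\eta^2}4\Big(\operatorname{tr}H^{1/2}-\tfrac12\sqrt{h_1}\Big)^2.$$

**Remark 6.** For $h_i=i^{-s}$ with $0<s<1$ and any $K\le K_c$, DFRC is asymptotically within a factor $\pi(1-s/2)^2/(1-s)$ of this bound. At $s=1/2$ the factor is about 3.5, and it is attained with one gradient every $\Theta(\sqrt d)$ steps.

## 5 CONCLUSION

One-sided projection converts proposal noise into replay. In the Gaussian model, this fixes the level of forgetting and makes staleness free up to $2\pi\operatorname{tr}H/\|H\|$ steps.

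The exact results assume a quadratic loss and independent isotropic noise. They do not cover momentum or a systematic pull from the new task in protected directions. They describe long runs, since an uncontrolled run needs on the order of $d$ steps to reach the level $F$. For $K\gg K_c$, our only upper bound is Theorem 1. All results concern the loss on the reference set, and we have not tested them on language models.

## A PROOFS

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_H$ for the $H$-norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. At a refresh, $x$ is the iterate, $g=G(x)$, $\rho=|g|$ and $u=g/\rho$. Primes denote values at the next refresh.

### A.1 Horizon-free forgetting

*Proof of Theorem 1.* By convexity and the assumed upper bound, $\mathcal L$ is affine along $\ker H$. Since it is nonnegative, it is constant along $\ker H$, so we may work in $\operatorname{range}H$.

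Condition on the past at a refresh. If $g\ne0$, then $\mathbb Ea=\mathbb Eb\ge\alpha\eta K$. In all cases, $\mathbb ES=0$, $\operatorname{Cov}S\preceq K\eta^2I$ and $\mathbb Eb^2\le K^2\eta^2$. Eq. (3) gives

$$\langle g,D\rangle=-\rho b,\qquad \tfrac12|D|_H^2\le|PS|_H^2+h_1b^2,\qquad |D|^2=|PS|^2+b^2.$$

Convexity gives $\langle x,u\rangle\ge\mathcal L(x)/\rho$, where the ratio is read as zero at a minimizer. Using $D=S-au$ for the cross term in $|x'|^2$, we obtain

$$\begin{aligned}\mathbb E\mathcal L(x')&\le\mathcal L(x)-\alpha\eta K\rho+K\eta^2(\operatorname{tr}H+Kh_1),\\ \mathbb E|x'|^2&\le|x|^2-2\alpha\eta K\,\mathcal L(x)/\rho+K\eta^2(d+K).\end{aligned}$$

Summing over $n$ refreshes bounds the averages of $\mathbb E\rho$ and $\mathbb E[\mathcal L/\rho]$. The product of the two bounds is the right side of Eq. (4). The claim follows from Cauchy–Schwarz applied to $\sqrt{\mathcal L}=\sqrt\rho\,\sqrt{\mathcal L/\rho}$. □

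### A.2 Stationarity and normalization

From here on we work in the Gaussian model, in an eigenbasis of $\operatorname{range}H$, with $d\ge2$. Appendices A.2–A.6 cover both DFRC and the blind controller.

**Lemma 6.** *The chain $x\mapsto x'$ has a unique stationary law. This law has all moments and no atom at zero. From any starting point, the law and moments of the chain converge to it.*

*Proof.* We use the following form of Harris' theorem (Meyn & Tweedie, 2009, Theorem 15.0.1). Suppose that an irreducible aperiodic chain satisfies $\mathbb E[V(x')\mid x]\le cV(x)+C\mathbf 1_B(x)$, with $1\le V<\infty$, $c<1$ and $B$ a small set. Then it has a unique stationary law, $V$ is integrable under it, and expectations of functions bounded by $V$ converge.

We have $\langle x,u\rangle\ge|x|h_d/h_1$ and $|x'|\le|x|+\langle x,D\rangle/|x|+|D|^2/(2|x|)$. Hence $\mathbb E[|x'|-|x|\mid x]$ is below a negative constant outside a ball. Since $|D|$ has Gaussian tails uniformly in $x$, the drift condition holds for $V=e^{s|x|}$ with small $s>0$ and $B$ a ball.

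For $x\neq0$, the law of $x'$ has an absolutely continuous part on $\{\langle u,x'\rangle<\langle u,x\rangle\}$, with density bounded below for bounded $x,x'$. To see this, restrict to the event that exactly one score is negative. The half-space contains half of the shell $\{1\le|x'|\le2\}$. If $|x|\ge1$, it also contains the open ball of radius $h_d/h_1$. For $x=0$, and for the blind controller, $x'$ is a nondegenerate Gaussian.

Thus, from any bounded set, both the two-step and three-step kernels dominate a multiple of Lebesgue measure on that ball. This gives smallness, irreducibility and aperiodicity. Finally, $x'\ne0$ almost surely, because its component orthogonal to $u$ is Gaussian. □

**Normalization.** Rescaling the parameters or $H$ preserves the statements of Theorems 2–4. We may therefore assume that

$$\eta^2=\varepsilon/K,\qquad\varepsilon\operatorname{tr}H=2,\qquad\text{where }\varepsilon=2\pi/K.$$

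Then $\mathbb Ea=\mathbb Eb=1$. Set $\omega=K/K_c$, $\rho_*=\max\{1,\omega\}$ and $\nu^2=\varepsilon\operatorname{tr}H^2$. Under Eq. (5),

$$h_1=2\omega=O(1),\quad\varepsilon h_1=\frac2r,\quad\nu^2=\frac{2K}{\pi R}\to0,\quad\varepsilon d\to\infty,\quad F=\frac{\varepsilon d\rho_*}4,\quad\lambda=\frac1{K\rho_*}.$$

Eq. (3) becomes

$$x'=x-u+\zeta,\qquad\zeta=\sqrt\varepsilon\,Pz+\xi u, \tag{9}$$

where $z$ is standard Gaussian, $\xi=1-b$, and $x,z,\xi$ are independent. For the blind controller, $a=1$ and $\xi\sim\mathcal N(0,\varepsilon)$.

The negative part of a standard normal variable has variance $\frac12-\frac1{2\pi}\in(\frac13,1)$ and fourth central moment below 3. Hence $\chi=\xi$ satisfies

$$\mathbb E\chi=0,\qquad\varepsilon/3\le\mathbb E\chi^2\le\varepsilon,\qquad\mathbb E\chi^4\le3\varepsilon^2. \tag{10}$$

Given $x$, the same holds for $\chi=\langle v,\zeta\rangle$ with any unit vector $v$. Indeed, this variable equals $t\xi+\sqrt{\varepsilon(1-t^2)}\,Z$, with $t=\langle v,u\rangle$ and an independent standard normal $Z$.

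Unconditional expectations now refer to the stationary chain. Put $\gamma=1/\rho$ and $q=|x|_H^2$.

**Lemma 7 (Balance).** *For every coordinate $i$,*

$$\mathbb E[(2\rho-h_i)u_i^2]\le\varepsilon h_i. \tag{11}$$

*Moreover, $\mathbb E\rho=O(1)$, $\mathbb E[\rho q]=O(\varepsilon d)$ and $\mathbb E\rho^2=O(d/r)$.*

*Proof.* Stationarity of $x_i^2$ gives $\mathbb E[2x_iu_i-u_i^2]=\mathbb E\zeta_i^2\le\varepsilon$. Multiplying by $h_i$ and using $h_ix_i=\rho u_i$ proves Eq. (11), whose sum gives $\mathbb E\rho\le1+\omega$. Summing without the factor $h_i$ gives

$$2\,\mathbb E[\gamma q]=1+\mathbb E|\zeta|^2\le1+\varepsilon d. \tag{12}$$

Next, $q'-q=2\rho(\xi-1)+|\zeta-u|_H^2$. Eq. (10) and Minkowski's inequality give $\mathbb E[|\zeta|_H^4\mid x]\le3(\varepsilon\operatorname{tr}H)^2=12$. Since $\rho^2\le h_1q$,

$$\mathbb E[q'-q\mid x]\le-2\rho+h_1+2,\qquad\mathbb E[(q'-q)^2\mid x]=O(q+1).$$

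Stationarity of $q^2$ means that $2\mathbb E[q(q'-q)]+\mathbb E(q'-q)^2=0$, so $\mathbb E[\rho q]=O(\mathbb Eq+1)$. Combining this with $(\mathbb Eq)^2\le\mathbb E[\rho q]\,\mathbb E[\gamma q]$ and Eq. (12) yields $\mathbb Eq=O(\varepsilon d)$. The remaining claims follow, using $\varepsilon h_1=2/r$. □

**Flat spectra.** Eq. (12) holds without condition (5). If $H=h_1I$, then $\gamma q=|x|$, so $2\mathbb E|x|\ge1+\varepsilon(d-1)$. Jensen's inequality gives $\mathbb E\mathcal L\ge\frac{\varepsilon d}4(1+\omega-1/d)^2$, which proves the last claim of Remark 2.

### A.3 Inverse moments

**Lemma 8.** *Let $\chi$ satisfy Eq. (10), and let $t\in\mathbb R$.*

*(a) If $B\ge9\varepsilon$, then $\mathbb E[((t+\chi)^2+B)^{-1}]\le(t^2+B-8\varepsilon)^{-1}$.*

*(b) If $M\ge36$, then $\mathbb E[((t+\chi)^2+M\varepsilon)^{-1}]\le\big((1-8/M)t^2+(M+1/6)\varepsilon\big)^{-1}$.*

*Proof.* Put $Q=t^2+B$ and $X=2t\chi+\chi^2$, with $B=M\varepsilon$ in part (b). Then

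$$\mathbb E\frac1{Q+X}=\frac1Q+\frac w{Q^2},\qquad w=\mathbb E\frac{X^2}{Q+X}-\mathbb E\chi^2.$$

This is at most $1/(Q-w)$ whenever $w<Q$. For (a), $X^2\le8\chi^2(t+\chi)^2+2\chi^4$ gives $w\le7\varepsilon+6\varepsilon^2/B\le8\varepsilon$. For (b), $X^2\le8t^2\chi^2+2\chi^4$ and $Q+X\ge M\varepsilon$ give $w\le8t^2/M-\varepsilon/6$. □

The next lemma is the main tool. It says that keeping the gradient small on a set of coordinates uses up a definite share of the unit vector $u$. Subscripts denote restriction to a set of coordinates.

**Lemma 9 (Hardy-type inequality).** *For every set $A$ of coordinates and every $\delta\in(0,1)$ with $\sum_{i\in A}h_i>13h_1/\delta$,*

$$(1-\delta)\,\frac\varepsilon2\Big(\sum_{i\in A}h_i-\frac{13h_1}\delta\Big)\big(\mathbb E|g_A|^{-2}\big)^{1/2}\le\big(\mathbb E|u_A|^2\big)^{1/2}.$$

*Proof.* **Gaussian smoothing.** For $c>0$, $m\ge5$ and $v\in\mathbb R^m$, let $\phi(v,s)=(c+|v|^2+(m-4)s)^{-1}$. Half its Laplacian in $v$ is $-m\phi^2+4|v|^2\phi^3\le\partial_s\phi$. Thus $\phi(v+B_s,\varepsilon-s)$ is a supermartingale for a Brownian motion $B_s$, and

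$$\mathbb E\big[(c+|v+\sqrt\varepsilon z|^2)^{-1}\big]\le(c+|v|^2+(m-4)\varepsilon)^{-1}. \tag{13}$$

Monotone convergence extends this to $c=0$.

**One block.** Let $I$ be a set of $n+13$ coordinates with $n\ge1$. Put $w=x_I-u_I$ and $W=|w|^2+n\varepsilon$. Given $x$, choose a unit vector $v\in\mathbb R^I$ whose span contains $u_I$. The orthogonal complement of $v$ in $\mathbb R^I$ has dimension $n+12$ and is orthogonal to $u$. By Eq. (9), the component of $\zeta$ in this complement is $\mathcal N(0,\varepsilon I)$ and is independent of $\langle v,\zeta\rangle$. Integrating it out with Eq. (13), and then applying Lemma 8(a), gives

$$\mathbb E\big[|x_I'|^{-2}\mid x\big]\le1/W. \tag{14}$$

The variables $\log|x_I|$ and $\log|x'_I|$ are therefore integrable, and they have the same law. By Jensen's inequality, Eq. (14), and $|w|/\sqrt W\le1-n\varepsilon/(2W)$,

$$1\le\mathbb E\frac{|x_I|}{|x_I'|}\le\mathbb E\frac{|w|+|u_I|}{\sqrt W}\le1-\frac{n\varepsilon}2\,\mathbb E\frac1W+\Big(\mathbb E|u_I|^2\;\mathbb E\frac1W\Big)^{1/2}.$$

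Rearranging, and using Eq. (14) with stationarity, we get

$$(n\varepsilon/2)^2\,\mathbb E|x_I|^{-2}\le\mathbb E|u_I|^2. \tag{15}$$

**Summing over the spectrum.** For $j\ge0$, let $t_j=h_1(1-\delta)^j$, $I_j=\{i\in A:t_{j+1}<h_i\le t_j\}$ and $n_j=(|I_j|-13)_+$. Then $\sum_jn_jt_j\ge\sum_{i\in A}h_i-13h_1/\delta$. Cauchy–Schwarz over the bands with $n_j>0$ gives

$$\Big(\sum_jn_jt_j\Big)^2\le\sum_j\frac{n_j^2}{|x_{I_j}|^2}\sum_jt_j^2|x_{I_j}|^2\le\frac{|g_A|^2}{(1-\delta)^2}\sum_j\frac{n_j^2}{|x_{I_j}|^2}.$$

Divide by $|g_A|^2$, take expectations, and apply Eq. (15) to each band. □

### A.4 Concentration of the gradient norm

Call coordinate $i$ *slow* if $h_i\le\nu$ and *fast* otherwise, and use the subscripts $s$ and $f$ for these sets. Then

$$\varepsilon\sum_{i\text{ fast}}h_i\le\frac{\varepsilon\operatorname{tr}H^2}{\nu}=\nu.$$

Let $p=\mathbb E|u_s|^2$. Apply Lemma 9 to the slow coordinates with $\delta=r^{-1/2}$. Together with $\gamma=|u_s|/|g_s|$ and Cauchy–Schwarz, it gives

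$$\mathbb E\gamma^2\le\mathbb E|g_s|^{-2}\le(1+o(1))\,p,\qquad\mathbb E\gamma\le(1+o(1))\,p. \tag{16}$$

**Lemma 10.** *Under Eq. (5), $\mathbb E[(\rho-\rho_*)^2/\rho]\to0$. Consequently, $\mathbb E|\rho-\rho_*|\to0$.*

*Proof.* The second claim follows from the first by Cauchy–Schwarz. For the first, we may pass to subsequences and assume that $\omega$ converges.

**Step 1: two candidate values.** Summing Eq. (11) gives

$$2\mathbb E\rho\le2+\mathbb E|u|_H^2\le2+\nu+2\omega(1-p).$$

By Eq. (16), $p\ge\mathbb E\gamma-o(1)$. Hence

$$\mathbb E\frac{(\rho-1)(\rho-\omega)}\rho=\mathbb E\rho-1-\omega+\omega\,\mathbb E\gamma\le o(1).$$

We also have the identity

$$\frac{(\rho-\rho_*)^2}\rho=\frac{(\rho-1)(\rho-\omega)}\rho+|\omega-1|\,(\rho_*\gamma-1).$$

It therefore suffices to show that $\rho_*\mathbb E\gamma\le1+o(1)$. If $\lim\omega\le1$, this follows from Eq. (16). The other case needs two more steps.

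**Step 2: the norm changes slowly.** This step holds for every limit of $\omega$. Let $J$ fix the slow coordinates and negate the fast ones. We compare $u'$ with $Ju$, in the spirit of the period-two argument of Goles & Olivos (1980). Since $\mathbb E[g'\mid x]=(\rho I-H)u$ and $\mathbb E\rho'=\mathbb E\rho$,

$$\tfrac12\mathbb E\big[\rho'|u'-Ju|^2\big]=\mathbb E\big[\rho-\langle g',Ju\rangle\big]=\mathbb E\big[2\rho|u_f|^2-|u_f|_H^2\big]+\mathbb E|u_s|_H^2\le2\nu. \tag{17}$$

The last inequality uses Eq. (11) on the fast coordinates. Also, $g_s'-g_s=H(\zeta-u)_s$ has $L^2$ norm at most $2\nu$. The identity $(\gamma'-\gamma)g_s=(u'-Ju)_s-\gamma'(g'_s-g_s)$ gives

$$|\gamma'-\gamma|\le|g_s|^{-1}\cdot\sqrt{\gamma'}\cdot\sqrt{\rho'}\,|u'-Ju|+|g_s|^{-1}\cdot\gamma'\cdot|g_s'-g_s|.$$

Each term is a product of three variables in $L^2$. Hölder's inequality, with Eqs. (16) and (17), yields

$$\mathbb E|\gamma'-\gamma|^{2/3}=O(\nu^{1/3})=O\big((K/R)^{1/6}\big). \tag{18}$$

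**Step 3: a small norm cannot persist.** Suppose that $\lim\omega>1$. Then $K\to\infty$, and the bound in Eq. (18) is $o(1/\log K)$ by Eq. (5). Fix $\delta>0$, and choose $M\ge36$ such that

$$(1+2\delta)^2(1-8/M)\ge1+\frac1{6M}.$$

Let $\psi(x)=(x_1^2+M\varepsilon)^{-1}$, where $x_1$ is the top coordinate. We have $x_1'=(1-2\omega\gamma)x_1+\zeta_1$. On the event $\{\omega\gamma\ge1+\delta\}$, Lemma 8(b) therefore gives

$$\mathbb E[\psi(x')\mid x]\le\Big(1+\frac1{6M}\Big)^{-1}\psi(x).$$

On the same event, $|x_1|\le\rho/h_1\le\frac12$, so $\psi\ge(\frac14+M\varepsilon)^{-1}$. Everywhere, $\psi\le(M\varepsilon)^{-1}$. Let $\gamma_j$ be the value of $\gamma$ at refresh $j$, and let $\ell=\lceil14M\log K\rceil$. Iterating the contraction gives

$$\Pr\big[\omega\gamma_j\ge1+\delta\text{ for all }0\le j\le\ell\big]\le\Big(1+\frac1{6M}\Big)^{-\ell}\Big(1+\frac1{4M\varepsilon}\Big)\le\frac{1+K}{K^2}.$$

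If $\omega\gamma_0\ge1+2\delta$ and this event fails, then $\sum_{j<\ell}|\gamma_{j+1}-\gamma_j|\ge\delta/\omega$. By Markov's inequality and subadditivity of $t^{2/3}$, that has probability at most

$$(\omega/\delta)^{2/3}\,\ell\;\mathbb E|\gamma'-\gamma|^{2/3}=o(1).$$

Thus $\Pr[\omega\gamma\ge1+2\delta]\to0$. Since $\mathbb E\gamma^2=O(1)$, we get $\omega\mathbb E\gamma\le1+2\delta+o(1)$. As $\delta$ was arbitrary, the lemma follows. □

### A.5 Coupling with replay

*Proof of Theorems 2 and 3.* Extend the stationary process to all integer times and set $y_t=\sum_{j\ge0}(I-\lambda H)^j\Delta_{t-1-j}$. The series converges because $\lambda h_1\le1/(\pi r)$.

**The replay process.** The coordinates of $y$ are independent centered Gaussians with $h_i\mathbb Ey_i^2=\varepsilon\rho_*/(2-\lambda h_i)$. Hence

$$\mathbb E|y|_H^2=(2+o(1))F,\qquad\mathbb E|Hy|^2=O(1),\qquad\mathbb E|Hy|_H^2=O(\nu^2). \tag{19}$$

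Both $|y|_H^2$ and $|Hy|_H^2$ have standard deviation $O(\varepsilon\sqrt d)$.

**The difference at refresh times.** Write $(I-\lambda H)^K=I-H\Gamma$. For $s\in[0,1]$, we have $Ks-(Ks)^2/2\le1-(1-s)^K\le Ks$. So the diagonal matrix $\Gamma$ satisfies $0\le\Gamma_{ii}\le1/\rho_*$ and $1/\rho_*-\Gamma_{ii}\le h_i$.

Let $e=x-y$, and index the proposals of the current interval by $0\le j<K$. Then $e'=e-v+N$, where

$$v=u-H\Gamma y,\qquad N=(1-a)u+\sum_{j<K}\big(I-(I-\lambda H)^{K-1-j}\big)\Delta_j.$$

Given the past, $N$ is centered. Moreover, $\mathbb E|N|^2\le2\varepsilon+2\nu^2$ and $\mathbb E|v|^2=O(1)$. Stationarity of $|e|^2$ gives

$$2\mathbb E\langle e,v\rangle=\mathbb E|v|^2+\mathbb E|N|^2=O(1).$$

Now $v=H(\gamma e+w)$ with $w=(\gamma I-\Gamma)y$, and $2|e|_H|w|_H\le\gamma|e|_H^2+\rho|w|_H^2$. Therefore

$$\mathbb E[\gamma|e|_H^2]\le O(1)+\mathbb E[\rho|w|_H^2]\le O(1)+2\mathbb E[Y|y|_H^2]+2\mathbb E[\rho|Hy|_H^2], \tag{20}$$

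where $Y=\rho(\gamma-1/\rho_*)^2$.

Lemma 10 gives $\mathbb EY\to0$. Since $Y\le\gamma+\rho$, Lemma 7 and Eq. (16) give $\|Y\|_2+\|\rho\|_2=O(\sqrt{d/r})$. For $Z\in\{Y,\rho\}$ and $Q\in\{|y|_H^2,|Hy|_H^2\}$, it follows that

$$\mathbb E[ZQ]\le\mathbb EZ\,\mathbb EQ+\|Z\|_2\operatorname{Std}(Q)=\mathbb EZ\,\mathbb EQ+O(\varepsilon d/\sqrt r).$$

By Eq. (19), the right side of Eq. (20) is thus $o(\varepsilon d)$. The same estimate gives $\mathbb E[\rho|y|_H^2]=O(\varepsilon d)$, so $\mathbb E[\rho|e|_H^2]=O(\varepsilon d)$ by Lemma 7. Cauchy–Schwarz now yields

$$\mathbb E|e|_H^2\le\big(\mathbb E[\gamma|e|_H^2]\;\mathbb E[\rho|e|_H^2]\big)^{1/2}=o(F).$$

**Times between refreshes.** Within an interval, $\theta_t-y_t$ differs from $e$ by the accumulated corrections of the two methods. Those of the controller have $H$-norm at most $a\sqrt{h_1}$. Those of replay have $H$-norm at most $\lambda\sum_{j<K}|Hy_j|_H$. Both are $O(1)$ in $L^2$, while $F\to\infty$ in our units. This proves Theorem 3.

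By Eq. (19) and the variance bound, $\mathcal L(y_t)/F\to1$ in $L^2$. Theorem 2 follows from Theorem 3, Cauchy–Schwarz, and

$$\big||\theta_t|_H^2-|y_t|_H^2\big|\le|\theta_t-y_t|_H\big(|\theta_t-y_t|_H+2|y_t|_H\big).\qquad\square$$

### A.6 Successive cached gradients

*Proof of Theorem 4.* Summing Eq. (11) over the slow coordinates gives $\mathbb E[\rho|u_s|^2]\le1+\nu/2$. By Lemma 10, $p\le1/\rho_*+o(1)$ and $\mathbb E\gamma\ge1/\mathbb E\rho=1/\rho_*+o(1)$. Eq. (16) then implies

$$\mathbb E\big(|u_s|-|g_s|^{-1}\big)^2=p-2\mathbb E\gamma+\mathbb E|g_s|^{-2}\to0.$$

Multiplying the difference by $|u_s|\le1$ shows that $|u_s|^2=\gamma+o_P(1)=1/\rho_*+o_P(1)$. Eq. (17) and Lemma 10 give $|u'-Ju|=o_P(1)$. Hence

$$\langle u,u'\rangle=2|u_s|^2-1+o_P(1)=2/\rho_*-1+o_P(1),$$

which is Eq. (8).

For the second claim, take the fast part of $\rho'u'=(\rho I-H)u+H\zeta$. Since $\mathbb E|H\zeta|^2\le\nu^2$, we get $|(2\rho_*I-H)u_f|=o_P(1)$. When $K\ge K_c$, we have $2\rho_*=h_1$, so the component of $u_f$ along eigenvalues below $(1-\delta)h_1$ vanishes in probability. All slow eigenvalues eventually lie below this level, and $|u_f|^2=1-K_c/K+o_P(1)$. □

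### A.7 Arbitrary controllers

*Proof of Proposition 5.* We return to the original units. Let $A=H^{1/2}$ and $F_T=T^{-1}\sum_{t=1}^T\mathbb E\mathcal L(\theta_t)$. We may assume that $\limsup F_T<\infty$. Taking squared $A$-norms in $\theta_t+\Delta_t=\theta_{t+1}+c_t$ gives

$$\mathbb E|\theta_t|_A^2+\eta^2\operatorname{tr}A=\mathbb E|\theta_{t+1}|_A^2+2\mathbb E\langle A\theta_{t+1},c_t\rangle+\mathbb E|c_t|_A^2.$$

Average over $t<T$, and use $|A\theta|^2=2\mathcal L(\theta)$ with Cauchy–Schwarz:

$$\eta^2\operatorname{tr}A\le T^{-1}\mathbb E|\theta_T|_A^2+2\eta\sqrt{F_T}+\tfrac12\eta^2\sqrt{h_1}.$$

Because $|\theta|_A^2\le2\mathcal L(\theta)/\sqrt{h_d}$ and $F_T$ is bounded, the first term on the right tends to zero along a subsequence. Rearranging proves the claim. □
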